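# Certifying Optimal k-Sparse GLMs without Cones: One Quadratic Formulation with the Perspective Bound at Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the second-order cones in the perspective formulation of $k$-sparse generalized linear models (GLMs) are necessary. We show that two majorization constraints can replace them. For $p$ features, the result is a data-independent formulation with $O(p\log 2k)$ linear inequalities, the original binary variables, and a plain quadratic regularizer. Its relaxation gives exactly the perspective bound at every node of every branch-and-bound (BnB) tree.

For $k<p$, every linearly constrained formulation with this property and a convex analytic objective needs $\Omega(p+k\log p)$ inequalities. The optimal size is therefore $\Theta(p\log p)$ when $k$ is proportional to $p$. Among formulations that treat the features symmetrically, it is $\Theta(pk)$ for every $k<p$.

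We also settle the existence question for all downward-closed sparsity constraints and featurewise boxes. The cones can be removed if and only if the admissible supports form a matroid and the box size is constant on each circuit. Otherwise, no program defined by finitely many convex analytic functions reproduces the relaxation, even at the root.

## 1 Introduction

An optimality certificate for a sparse GLM is usually a BnB tree with a lower bound at each leaf. Following Liu, Shafiee and Lodi (2025), we consider

$$
\min_{\beta\in\mathbb R^p}\ f(X\beta,y)+\lambda_2\|\beta\|_2^2\quad\text{s.t.}\quad \|\beta\|_\infty\le M,\quad \|\beta\|_0\le k, \tag{1}
$$

where $f$ is a convex loss, $\lambda_2,M>0$, and $1\le k<p$.

There are two standard ways to model (1) with indicators $z\in\{0,1\}^p$. The big-$M$ formulation imposes $|\beta_j|\le Mz_j$ and $\mathbf 1^\top z\le k$. Its constraints are linear, so nodes can be reoptimized by active-set methods, but its bounds are weak. The perspective formulation also replaces $\beta_j^2$ with $\beta_j^2/z_j$. This strengthens the bounds and adds $p$ second-order cones. The cost of solving and warm-starting these conic problems motivates the first-order method of Liu et al. (2025).

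We ask whether this tradeoff is real. *Can one fixed formulation with linear constraints give the perspective bound at every node?* It can:

$$
\begin{array}{cl}
\min & f(X\beta,y)+\lambda_2\|w\|_2^2\\[2pt]
\text{s.t.} & |\beta|\le b\le Mz,\qquad \mathbf 1^\top z\le k,\qquad z\in\{0,1\}^p,\\[2pt]
& M\ge w_1\ge\dots\ge w_k\ge0,\\[2pt]
& b\preceq w,\qquad Mz-b\preceq M\mathbf 1-w.
\end{array}\tag{2}
$$

Here $b\in\mathbb R^p$ and $w\in\mathbb R^k$. The weak majorization $u\preceq v$ means that, after padding $v$ with zeros, the $l$ largest entries of $u$ sum to at most the $l$ largest entries of $v$, for every $l$. Since the order of $w$ is fixed, both majorizations have compact linear descriptions.

The first majorization is known to give the perspective bound at the root. The second acts on the unused part $Mz-b$ of the box, and it preserves the bound under branching. All proofs are in Appendix A.

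### 1.1 Contributions

⋄ We prove that the relaxation of (2) gives the perspective bound at every node, for every loss and every dataset. It needs $O(p\log 2k)$ inequalities (Theorem 3.1).

⋄ We prove size lower bounds that allow any convex analytic objective. They are tight when $k$ is bounded or proportional to $p$, and tight for all $k$ among symmetric formulations (Theorem 4.1).

⋄ We characterize the sparsity constraints and boxes for which cones can be avoided. Either a quadratic program works at all nodes, or no analytic convex program works even at the root (Theorem 4.4).

### 1.2 Related Works

**Perspective Formulations.** These go back to Ceria and Soares (1999), Frangioni and Gentile (2006), and Günlük and Linderoth (2010). Xie and Deng (2020) study them for sparse ridge regression. Liu et al. (2025) eliminate $z$ and evaluate the resulting regularizer and its proximal operator at the root. Liu, Lodi and Shafiee (2026) extend this to all nodes, using a regularizer that changes with the node.

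**Avoiding Cones.** Frangioni, Furini and Gentile (2016) construct a mixed-integer quadratic program (MIQP) that approximates the perspective formulation. Their later version (2017) and that of Wu et al. (2015) match the root bound of a given instance, using information from its solved conic relaxation. None of these guarantees the perspective bound after branching.

**Majorization.** The closest work is that of Kim, Tawarmalani and Richard (2022), who convexify permutation-invariant sets through majorization. Their results give the root case of Theorem 3.1, and Liu et al. (2025) use them to evaluate the regularizer. Branching destroys permutation invariance. To our knowledge, the second majorization in (2), and exactness of a single such formulation at all nodes, are new.

**Extended Formulations.** Goemans (2015) shows, using sorting networks and face counting, that the permutahedron in $\mathbb R^p$ has extension complexity $\Theta(p\log p)$. Building on Yannakakis (1991), Pashkovich (2014) shows that symmetric extensions need $\Omega(p^2)$ inequalities. We borrow the networks, the counting, and the orbit decomposition. Their lower bounds do not apply directly, because our formulations have nonlinear objectives and need not describe a permutahedron.

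## 2 Problem Formulation

We use a setting slightly more general than (1). Let $\mathcal I$ be a family of subsets of $[p]$ that contains all singletons and is closed under taking subsets. Feature $j$ has box size $M_j\in(0,\infty)$. Problem (1) is the *cardinality case*, where $\mathcal I=\{Z:|Z|\le k\}$ and all $M_j=M$.

A *node* $\mathcal N=(J_0,J_1)$ is a pair of disjoint sets on which $z$ is fixed to $0$ and $1$, respectively. Define

$$
\mathcal I_{\mathcal N}=\{Z\in\mathcal I:J_1\subseteq Z,\ Z\cap J_0=\emptyset\},\qquad 
\mathcal Z_{\mathcal N}=\operatorname{conv}\{\mathbf 1_Z:Z\in\mathcal I_{\mathcal N}\}.
$$

Let $\mathcal B_{\mathcal N}$ be the set of vectors in the box whose support lies in a member of $\mathcal I_{\mathcal N}$. We omit the subscript at the root. Note that $\mathcal Z_{\mathcal N}$ is the face of $\mathcal Z$ given by the fixings.

The perspective bound at $\mathcal N$ is $\min_\beta f(X\beta,y)+2\lambda_2g_{\mathcal N}(\beta)$, where

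$$
g_{\mathcal N}(\beta)=\min\Big\{\tfrac12\sum_j\beta_j^2/z_j:\ z\in\mathcal Z_{\mathcal N},\ |\beta_j|\le M_jz_j\ \ \forall j\Big\}. \tag{3}
$$

We set $0/0=0$ and $\min\emptyset=+\infty$. The Huber function is $H_M(a)=\max_{|t|\le M}(at-t^2/2)$. The following lemma collects standard facts, which Liu et al. (2025) prove at the root of the cardinality case.

**Lemma 2.1.** *Suppose $\mathcal I_{\mathcal N}\ne\emptyset$. Then $g_{\mathcal N}$ is closed and convex, and $g_{\mathcal N}\ge\frac12\|\cdot\|_2^2$ with equality on $\mathcal B_{\mathcal N}$. Each finite pair $(\beta,g_{\mathcal N}(\beta))$ is a convex combination of pairs $(\beta',\frac12\|\beta'\|_2^2)$ with $\beta'\in\mathcal B_{\mathcal N}$. Moreover,*

$$
g_{\mathcal N}^*(\alpha)=\max_{Z\in\mathcal I_{\mathcal N}}\sum_{j\in Z}H_{M_j}(\alpha_j).
$$

A *formulation* $(P,q)$ consists of a convex set $P\subseteq\mathbb R^D$ and a convex function $q:\mathbb R^D\to\mathbb R$. The coordinates of $x\in\mathbb R^D$ include $\beta$ and $z$. Let $P_{\mathcal N}$ be the part of $P$ that satisfies the fixings of $\mathcal N$. The formulation is *exact at* $\mathcal N$ if

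$$
\min\{q(x):x\in P_{\mathcal N},\ \beta(x)=\beta\}=g_{\mathcal N}(\beta)\qquad\text{for all }\beta\in\mathbb R^p,
$$

with the minimum attained whenever it is finite. It is *node-exact* if it is exact at every node. In that case, minimizing $f(X\beta,y)+2\lambda_2q$ over $P_{\mathcal N}$ gives the perspective bound, whatever the data.

We distinguish three nested classes.

- In an *analytic* formulation, $P$ is defined by linear equations and finitely many inequalities $c_i(x)\le0$. The functions $q$ and $c_i$ are convex and real-analytic on all of $\mathbb R^D$.
- A *polyhedral* formulation is an analytic one in which all $c_i$ are affine. Its *size* is the number of inequalities.
- A *QP formulation* is a polyhedral one in which $q$ is quadratic.

Analytic formulations may use convex quadratics, convex polynomials, exponentials and log-sum-exp. A cone constraint is not of this form, since $\|u\|_2-t$ is not analytic and $\beta^2-tz$ is not convex.

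## 3 Methodology

Let $P^\star$ be the feasible set of (2) with $z$ relaxed to $[0,1]^p$.

**Theorem 3.1.** *In the cardinality case, $(P^\star,\frac12\|w\|_2^2)$ is node-exact. It can be written as a QP formulation of size $O(p\log 2k)$, or as one of size $O(pk)$ that is invariant under permutations of the features.*

The theorem follows from the next three lemmas.

### 3.1 A Rank Criterion

Write $W(l)=w_1+\dots+w_l$, with $W(0)=0$, and let

$$
r_{\mathcal N}(T)=\max_{Z\in\mathcal I_{\mathcal N}}|Z\cap T|.
$$

The first lemma reduces exactness to inequalities that are linear in $(|\beta|,w)$. We state it for matroids so that Section 4 can reuse it.

**Lemma 3.2.** *Let $\mathcal I$ be a matroid of rank $k$, let all $M_j=M$, and suppose $\mathcal I_{\mathcal N}\neq\emptyset$.*

*(a) If $w\in[0,M]^k$ and*

$$
\sum_{j\in T}|\beta_j|\le W\big(r_{\mathcal N}(T)\big)\qquad\text{for all }T\subseteq[p], \tag{4}
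$$

*then $g_{\mathcal N}(\beta)\le\frac12\|w\|_2^2$.*

*(b) Let $P$ be convex. Suppose that every point of $P_{\mathcal N}$ satisfies the hypotheses of (a), and that every $\beta\in\mathcal B_{\mathcal N}$ extends to a point of $P_{\mathcal N}$ with $\|w\|_2=\|\beta\|_2$. Then $(P,\frac12\|w\|_2^2)$ is exact at $\mathcal N$.*

### 3.2 Two Majorization Constraints

In the cardinality case,

$$
r_{\mathcal N}(T)=\min\{\,|T\setminus J_0|,\ k-|J_1\setminus T|\,\}. \tag{5}
$$

Each majorization in (2) accounts for one term of this minimum.

**Lemma 3.3.** *The set $P^\star$ satisfies the hypotheses of Lemma 3.2(b) at every node with $|J_1|\le k$.*

Intuitively, $w$ lists $k$ slots for coefficients. A feature fixed to one must occupy a whole slot, even when its coefficient is small. The second majorization enforces this.

Dropping it can lose a factor of $k$. Take $p\ge2k-1$ and $|J_1|=k-1$. Let $\beta$ equal $M/k$ on $k$ free coordinates and zero elsewhere. Then $g_{\mathcal N}(\beta)=M^2/2$, whereas the remaining constraints allow $\frac12\|w\|_2^2=M^2/(2k)$.

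### 3.3 Linear Descriptions

The last ingredient adapts the constructions of Goemans (2015) and Kim et al. (2022) to a majorant with $k$ entries.

**Lemma 3.4.** *The set $\{(u,v)\in\mathbb R_+^p\times\mathbb R_+^k:v_1\ge\dots\ge v_k,\ u\preceq v\}$ has an extended linear description with $O(p\log2k)$ inequalities. It also has one with $O(pk)$ inequalities that is invariant under permutations of $[p]$.*

### 3.4 Consequences for BnB

For least squares, (2) is an ordinary convex MIQP. A child differs from its parent in one variable bound, which is the setting of dual active-set reoptimization (Fletcher and Leyffer, 1998). With rational data, each node bound is rational and can be computed exactly in polynomial time, as for any convex QP (Kozlov, Tarasov and Khachiyan, 1979).

A tree certifies optimality with (2) if and only if it does so with the perspective formulation. The optimal fractional $z$ may differ between the two, so a branching rule that reads $z$ may build a different tree.

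Although (2) uses the box, it also covers the relaxation that has none.

**Corollary 3.5.** *If $f\ge0$ and $\lambda_2M^2\ge f(0,y)$, then at every node the relaxation of (2) has the same value as the perspective relaxation without box constraints.*

## 4 Limits of Cone-free Formulations

### 4.1 How Small Can the Formulation Be?

The conic formulation has $O(p)$ constraints. We now show that linear size is, in general, impossible with linear constraints.

Call a polyhedral formulation *symmetric* if the symmetric group $S_p$ acts affinely on $\mathbb R^D$ and permutes the inequalities, with the following properties. The action preserves $q$ and the solution set of the equations. It satisfies $\beta(\pi x)=\pi\beta(x)$, and the slacks satisfy $s_{\pi i}(\pi x)=s_i(x)$. This covers models written with "for all $j$" and "sum over $j$".

**Theorem 4.1.** *In the cardinality case, consider a node-exact polyhedral formulation of size $m$.*

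*(a) We have $m\ge p+1$ and*

$$
m\ \ge\ \log_2\frac{2^k\,p!}{(p-k)!}\ \ge\ k\log_2\frac{2p}{e}.
$$

*(b) If the formulation is symmetric and $p\ge9$, then $m\ge\min\{p(k-1),\binom p2\}$.*

With Theorem 3.1, this gives optimal size $\Theta(p\log p)$ when $k=\Theta(p)$, and optimal symmetric size $\Theta(pk)$ for all $k<p$.

The proof uses two lemmas. The first is the classical fact that analytic convex functions are *faithfully convex* (Rockafellar, 1971). For $h:\mathbb R^D\to\mathbb R$, let $L(h)$ be the set of directions $d$ for which some $\kappa$ satisfies

$$
h(x+td)=h(x)+t\kappa\qquad\text{for all }x\text{ and }t.
$$

Let $L_0(h)$ consist of the directions with $\kappa=0$. Both sets are subspaces, and $h$ is affine on every coset of $L(h)$.

**Lemma 4.2.** *Let $h$ be convex and real-analytic on $\mathbb R^D$. If $h$ is affine on $[x,x']$, then $x'-x\in L(h)$. If $h$ is constant there, then $x'-x\in L_0(h)$.*

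Call $x\in P$ a *lift* of $\beta$ if $\beta(x)=\beta$ and $q(x)=g(\beta)$. For $M>v_1>\dots>v_k>0$, let $\mathcal O(v)$ be the set of signed permutations of $(v,0)\in\mathbb R^p$.

**Lemma 4.3.** *In a node-exact polyhedral formulation of the cardinality case, any two lifts of points of $\mathcal O(v)$ differ by an element of $L_0(q)$.*

For $q=\frac12\|w\|_2^2$, the lemma says that $w$ must forget the positions and signs of the coefficients. This is why sorting appears.

The extra cost can come entirely from branching. For $k=p-1$, a chain of $p-1$ comparators moves a smallest entry to the last wire. Relax this chain as in Lemma 3.4, with input $b\ge|\beta|$ and output $(w,0)$ for an unsorted $w\in[0,M]^k$. Lemma 3.2, applied after sorting $w$, shows that this formulation of size $O(p)$ is exact at the root. Exactness at all nodes requires $\Omega(p\log p)$.

### 4.2 When Can the Cones Be Removed?

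We return to general $\mathcal I$ and $M_j$. A *circuit* is a minimal set outside $\mathcal I$. Let $\operatorname{xc}(\mathcal Z)$ be the least number of inequalities in an extended linear description of $\mathcal Z$.

**Theorem 4.4.** *The following are equivalent.*

*(i) Some analytic formulation is exact at the root.*

*(ii) The family $\mathcal I$ is a matroid, and $M_i=M_j$ whenever $i$ and $j$ lie in a common circuit.*

*(iii) Some QP formulation is node-exact.*

*When these hold and $\mathcal I$ has rank $k$, the least size in (iii) lies between $\operatorname{xc}(\mathcal Z)-p$ and $O(k\operatorname{xc}(\mathcal Z))$.*

With a common box, quotas on disjoint or nested groups of features therefore need no cones. The budget $2z_1+z_2+z_3\le2$ admits no exact analytic formulation. Neither does a cardinality constraint once the box of a single feature has been tightened.

The obstruction is a point of the graph of $g$ joined by line segments to infinitely many others. It is related to the description of matroid polytopes by their edge directions (Gelfand et al., 1987).

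**Lemma 4.5.** *Suppose that some analytic formulation is exact at the root. Let $\alpha^s\in\partial g(\bar\beta)\cap\partial g(\beta^s)$ for all $s$ in an infinite index set. Then $\alpha^t\in\partial g(\beta^s)$ for some $s\ne t$.*

## 5 Conclusion

For problem (1), the perspective bound is available throughout the BnB tree from one linearly constrained formulation. This depends on exactly two features of the problem: its supports form a matroid, and its coefficients share one box.

Two questions remain open. When $k\to\infty$ and $k=o(p)$, we locate the optimal nonsymmetric size only between $\Omega(p+k\log p)$ and $O(p\log k)$. We also report no experiments, so we do not know whether cheaper reoptimization outweighs the added variables in current solvers.

## Appendix A: Proofs

For a vector $u$ and an index set $T$, we write $u(T)=\sum_{j\in T}u_j$.

### A.1 Proof of Lemma 2.1

In (3), a closed convex function of $(\beta,z)$ is minimized over a compact set of $z$. Hence $g_{\mathcal N}$ is closed and convex, and the minimum is attained when finite. The lower bound follows from $z\le\mathbf 1$. Taking $z=\mathbf 1_Z$ gives equality on $\mathcal B_{\mathcal N}$.

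Let $z=\sum_Z\theta_Z\mathbf 1_Z$ attain (3), written as a convex combination over $\mathcal I_{\mathcal N}$ with positive weights. Set $\beta^Z_j=\beta_j/z_j$ for $j\in Z$, and $\beta^Z_j=0$ otherwise. Then $\beta^Z\in\mathcal B_{\mathcal N}$, and

$$
\sum_Z\theta_Z\beta^Z=\beta,\qquad \sum_Z\theta_Z\|\beta^Z\|_2^2=\sum_j\beta_j^2/z_j .
$$

This is the required decomposition. It shows that $g^*_{\mathcal N}(\alpha)$ is the maximum of $\alpha^\top\beta-\frac12\|\beta\|_2^2$ over $\mathcal B_{\mathcal N}$. Maximizing coordinatewise for each $Z$ gives the formula. ∎

### A.2 Proof of Lemma 3.2

**Part (a).** Fix $\alpha\in\mathbb R^p$. We use the greedy argument of Gale (1968). Start with $B=J_1$, scan the free indices in decreasing order of $|\alpha_j|$, and add each index that keeps $B$ independent. Then $B\in\mathcal I_{\mathcal N}$.

For $t\ge0$, put $T_t=\{j:|\alpha_j|>t\}$ and $U_t=J_1\cup(T_t\setminus J_0)$. The set $B\cap U_t$ is a maximal independent subset of $U_t$. By the matroid property, $|Z\cap U_t|\le|B\cap U_t|$ for all $Z\in\mathcal I_{\mathcal N}$. Subtracting $|J_1\setminus T_t|$ from both sides gives $r_{\mathcal N}(T_t)=|B\cap T_t|$.

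Let $a_1\ge\dots\ge a_k$ list the values $|\alpha_j|$, $j\in B$, padded with zeros. By (4),

$$
\alpha^\top\beta\le\int_0^\infty\sum_{j\in T_t}|\beta_j|\,dt\le\int_0^\infty W\big(|\{i:a_i>t\}|\big)\,dt=\sum_{i=1}^ka_iw_i .
$$

Since $w_i\in[0,M]$, we have $a_iw_i\le H_M(a_i)+w_i^2/2$. Lemma 2.1 now gives

$$
\alpha^\top\beta-g^*_{\mathcal N}(\alpha)\le\tfrac12\|w\|_2^2 .
$$

Take the supremum over $\alpha$ and use $g_{\mathcal N}^{**}=g_{\mathcal N}$.

**Part (b).** By (a), $\frac12\|w\|_2^2\ge g_{\mathcal N}(\beta)$ on $P_{\mathcal N}$. Conversely, if $g_{\mathcal N}(\beta)$ is finite, take the decomposition from Lemma 2.1, extend each of its points to $P_{\mathcal N}$, and average. By convexity, the resulting point satisfies $\frac12\|w\|_2^2\le g_{\mathcal N}(\beta)$. ∎

### A.3 Proof of Lemma 3.3

Let $\beta\in\mathcal B_{\mathcal N}$ be supported in $Z\in\mathcal I_{\mathcal N}$. Take $z=\mathbf 1_Z$ and $b=|\beta|$. Let $w$ list the entries $b_j$, $j\in Z$, in decreasing order, padded with zeros. The nonzero entries of $b$ form a sub-multiset of the entries of $w$. Likewise, those of $Mz-b$ form a sub-multiset of the entries of $M\mathbf 1-w$. Both majorizations therefore hold, and $\|w\|_2=\|\beta\|_2$.

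Now take any point of $P^\star_{\mathcal N}$ and any $T\subseteq[p]$. Since $b$ vanishes on $J_0$, the first majorization gives

$$
b(T)\le W\big(\min\{|T\setminus J_0|,k\}\big),\qquad b([p])\le W(k).
$$

Put $R=J_1\setminus T$. Since $z_j=1$ on $R$, the second majorization gives

$$
M|R|-b(R)\le M|R|-\big(W(k)-W(k-|R|)\big).
$$

Hence $b(T)\le b([p])-b(R)\le W(k-|R|)$. By (5) and $|\beta|\le b$, the two bounds on $b(T)$ imply (4). ∎

### A.4 Proof of Lemma 3.4

**Symmetric description.** Impose $\mathbf 1^\top u\le\mathbf 1^\top v$. For each $l<k$, introduce $t_l\in\mathbb R$ and $a^l\in\mathbb R_+^p$ with

$$
a^l\ge u-t_l\mathbf 1,\qquad lt_l+\mathbf 1^\top a^l\le v_1+\dots+v_l .
$$

This is correct because the sum of the $l$ largest entries of $u$ is $\min_t\{lt+\sum_j(u_j-t)_+\}$.

**Network description.** Sorting networks on $n$ wires with $O(n\log 2n)$ comparators exist (Ajtai et al., 1983). Split wires $k+1,\dots,p$ into $\lceil(p-k)/k\rceil$ blocks of size at most $k$. Sort the first $k$ wires together with each block in turn. This uses $O(p\log2k)$ comparators and leaves the $k$ largest inputs, in decreasing order, on the first $k$ wires.

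Replace each comparator, with inputs $a,a'$ and outputs $c,c'$, by

$$
c+c'=a+a',\qquad c\ge a,\qquad c\ge a'.
$$

Require the input vector $u'$ to satisfy $u'\ge u$, and the output to equal $(v,0)$. The output of each relaxed comparator majorizes its input. Feasibility therefore implies $u\preceq v$.

Conversely, suppose $u\preceq v$. Then $u\le u'$ for some convex combination $u'$ of permutations of $(v,0)$ (Marshall et al., 2011, 5.A.9 and 2.B.3). Run the actual network on each of these permutations and average the wire values. This gives a feasible solution. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.5

If $|J_1|>k$, both $P^\star_{\mathcal N}$ and $\mathcal Z_{\mathcal N}$ are empty. At every other node, exactness follows from Lemmas 3.2 and 3.3. For the size bounds, apply Lemma 3.4 to $(b,w)$ and to $\big(Mz-b,(M-w_k,\dots,M-w_1)\big)$. This proves the theorem.

For the corollary, adding the box cannot decrease the bound. To prove the reverse inequality, note that $\beta=0$ is feasible at every nonempty node. It thus suffices to consider pairs $(\beta,z)$ whose objective value without the box is at most $f(0,y)$. Such a pair has $\sum_j\beta_j^2/z_j\le M^2$, and it satisfies $|\beta|\le M'z$ for some finite $M'$.

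Apply Theorem 3.1 and Lemma 3.3 with box $M'$. They give $w\ge0$ satisfying (4) and

$$
\|w\|_2^2\le\sum_j\beta_j^2/z_j\le M^2.
$$

Hence $w\in[0,M]^k$. Condition (4) does not involve the box, so Lemma 3.2(a) applies with box $M$. It gives $2g_{\mathcal N}(\beta)\le\sum_j\beta_j^2/z_j$, as required. ∎

### A.6 Proof of Lemma 4.2

Put $d=x'-x$ and $\kappa=h(x')-h(x)$. By analyticity, $h(x+td)=h(x)+t\kappa$ for all real $t$. The epigraph of $h$ is therefore a closed convex set containing a line with direction $(d,\kappa)$. Such a set is invariant under translation along that line (Rockafellar, 1970, Theorem 8.3). Both claims follow. ∎

### A.7 Proof of Lemma 4.3

Every lift of a point of $\mathcal O(v)$ has $q=\frac12\|v\|_2^2$. On the segment between two lifts of the same point, convexity bounds $q$ above by this value, and exactness at the root bounds it below. By Lemma 4.2, the two lifts differ by an element of $L_0(q)$.

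Next, let $\beta'$ arise from $\beta\in\mathcal O(v)$ by moving a nonzero entry from position $i$ to an empty position $j$, with either sign. Consider the node with $J_0=\emptyset$ and $J_1=\operatorname{supp}(\beta)\setminus\{i\}$. Both vectors lie in $\mathcal B_{\mathcal N}$, so they have lifts $x,x'\in P_{\mathcal N}$.

Every $z\in\mathcal Z_{\mathcal N}$ satisfies $z_i+z_j\le1$. For $t\in(0,1)$, the Cauchy–Schwarz inequality gives

$$
\frac{(1-t)^2\beta_i^2}{z_i}+\frac{t^2\beta_i^2}{z_j}\ge\beta_i^2 .
$$

Thus $g_{\mathcal N}\ge\frac12\|v\|_2^2$ on $[\beta,\beta']$. Exactness at $\mathcal N$ and convexity make $q$ constant on $[x,x']$, so $x'-x\in L_0(q)$.

Since $k<p$, an empty position always exists. Two moves flip a sign, and three moves swap two entries. These moves therefore connect $\mathcal O(v)$, and the lemma follows by adding the differences along a path. ∎

### A.8 Proof of Theorem 4.1

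**Part (a).** The polyhedron $P$ projects onto $\operatorname{dom}g$, which is a $p$-dimensional polytope and so has at least $2^{p+1}-1$ nonempty faces. Their preimages are distinct nonempty faces of $P$, of which there are at most $2^m$. Hence $m\ge p+1$.

Fix $v$, and choose a lift of each point of $\mathcal O(v)$. Suppose that the lifts $x,x'$ of distinct points $\beta,\beta'$ have the same active inequalities. Then $x''=x'+\varepsilon(x'-x)$ lies in $P$ for small $\varepsilon>0$, and $q(x'')=\frac12\|v\|_2^2$ by Lemma 4.3. However,

$$
\|\beta(x'')\|_2^2=\|v\|_2^2+\varepsilon(1+\varepsilon)\|\beta'-\beta\|_2^2>\|v\|_2^2 .
$$

This contradicts $q\ge g(\beta)\ge\frac12\|\beta\|_2^2$ on $P$. Therefore

$$
2^m\ge|\mathcal O(v)|=2^kp!/(p-k)!.
$$

Finally, $p!/(p-k)!\ge(p!)^{k/p}\ge(p/e)^k$.

**Part (b).** Assume $m<\binom p2$. We show that each feature has at least $k-1$ inequalities of its own.

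⋄ *Step 1: orbits.* For $p\ge9$, a subgroup of the alternating group $A_p$ of index below $\binom p2$ is either $A_p$ or a point stabilizer (Dixon and Mortimer, 1996, Theorem 5.2A). Each $A_p$-orbit of inequalities is therefore a fixed inequality or a copy of $[p]$. Let $\nu$ be the number of orbits of the second kind, so that $m\ge\nu p$.

Let $\sigma_j(x)\in\mathbb R^\nu$ collect the slacks attached to feature $j$, and put

$$
\xi_j(x)=(\sigma_j(x),\beta_j(x))\in\mathbb R^{\nu+1}.
$$

Then $\xi_{\pi j}(\pi x)=\xi_j(x)$ for $\pi\in A_p$. Write $\dot\xi_j$ for the linear part of $\xi_j$.

Let $\mathcal V$ be the space of directions in $L_0(q)$ that preserve the equations and the slacks of the fixed inequalities. For $i\ne j$, let $\mathcal U\subseteq\mathbb R^{\nu+1}$ consist of all $u$ for which some $d\in\mathcal V$ satisfies

$$
\dot\xi_i(d)=u,\qquad \dot\xi_j(d)=-u,\qquad \dot\xi_l(d)=0\quad(l\ne i,j).
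$$

The space $\mathcal V$ is $A_p$-invariant, and $A_p$ is 2-transitive. Hence the subspace $\mathcal U$ does not depend on $(i,j)$.

Now fix $M>v_1>\dots>v_k>0$ and a lift $x$ of $(v,0)$. Abbreviate $\xi_j=\xi_j(x)$.

⋄ *Step 2: primal differences lie in $\mathcal U$.* Let $\tau=(i\ j)$, and choose transpositions $\rho,\rho'$ so that all three are disjoint. Put

$$
d=\tfrac12\big(x-\tau\rho x-\tau\rho'x+\rho\rho'x\big).
$$

The four points are lifts of points of $\mathcal O(v)$. They are related by even permutations, so their fixed slacks agree. By Lemma 4.3, $d\in\mathcal V$. Moreover,

$$
\dot\xi_l(d)=\tfrac12\big(\xi_l-\xi_{\tau\rho l}-\xi_{\tau\rho'l}+\xi_{\rho\rho'l}\big).
$$

This equals $\xi_i-\xi_j$ for $l=i$, its negative for $l=j$, and zero otherwise. Thus $\xi_i-\xi_j\in\mathcal U$.

⋄ *Step 3: dual differences lie in $\mathcal U^\perp$.* Put $\alpha=(v,0)$. On $P$ we have

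$$
q-\alpha^\top\beta\ge\tfrac12\|\beta\|_2^2-\alpha^\top\beta\ge-\tfrac12\|\alpha\|_2^2,
$$

with equality at $x$. The constraints are linear, so this minimizer has KKT multipliers. Let $\mu_j\in\mathbb R_+^\nu$ be the multipliers of $\sigma_j\ge0$, and put $\eta_j=(\mu_j,\alpha_j)$.

Evaluate the stationarity equation along $d\in\mathcal V$. The terms from $q$, the equations and the fixed inequalities vanish, leaving $\sum_l\eta_l^\top\dot\xi_l(d)=0$. By the definition of $\mathcal U$, this gives $\eta_i-\eta_j\in\mathcal U^\perp$.

⋄ *Step 4: counting dimensions.* Let $\Pi$ denote orthogonal projection. By Steps 2 and 3, the vector

$$
\gamma=\Pi_{\mathcal U^\perp}\xi_j+\Pi_{\mathcal U}\eta_j\in\mathbb R^{\nu+1}
$$

does not depend on $j$.

For each $K\subseteq[\nu]$, there is a vector $u_K$ with last coordinate $1$ that satisfies one of the following:

1. $u_K\in\mathcal U$, and $u_K$ vanishes on $[\nu]\setminus K$;
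2. $u_K\in\mathcal U^\perp$, and $u_K$ vanishes on $K$.

Indeed, if the first option is impossible, then

$$
e_{\nu+1}\in\big(\mathcal U\cap\mathbb R^{K\cup\{\nu+1\}}\big)^\perp=\mathcal U^\perp+\mathbb R^{[\nu]\setminus K},
$$

which gives the second. Choose these vectors once, independently of $v$.

For $j\le k$, let $K_j$ be the support of $\sigma_j(x)$. By complementary slackness, $\mu_j$ vanishes on $K_j$. Under the first option, $u_{K_j}^\top\gamma=u_{K_j}^\top\eta_j=v_j$. Under the second, $u_{K_j}^\top\gamma=u_{K_j}^\top\xi_j=v_j$. Consequently,

$$
v=\big(u_{K_1}^\top\gamma,\dots,u_{K_k}^\top\gamma\big).
$$

Thus finitely many subspaces of dimension at most $\nu+1$ cover a nonempty open subset of $\mathbb R^k$. This forces $\nu\ge k-1$, and so $m\ge p(k-1)$. ∎

### A.9 Proof of Lemma 4.5

Let $\bar x$ and $x^s$ be lifts of $\bar\beta$ and $\beta^s$. Both minimize $q_s(x)=q(x)-(\alpha^s)^\top\beta(x)$ over $P$. Hence $q_s$ is constant on $[\bar x,x^s]$, and $q$ is affine there.

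Let $I_s$ be the set of inequalities active at the midpoint of this segment. For $i\in I_s$, the convex function $c_i$ is nonpositive on the segment and zero at its midpoint. It therefore vanishes on the whole segment.

There are finitely many possible active sets, so $I_s=I_t=I$ for some $s\ne t$. Let $F$ be the affine hull of $\bar x,x^s,x^t$. By Lemma 4.2, $q$ is affine on $F$, and each $c_i$ with $i\in I$ vanishes on $F$. The equations also hold on $F$.

All other inequalities are strict at $(\bar x+x^t)/2$, so a neighborhood of this point in $F$ lies in $P$. On $F$, the affine function $q_t$ thus has a local minimum, and hence is constant. It follows that $x^s$ minimizes $q_t$ over $P$. By exactness at the root, $\alpha^t\in\partial g(\beta^s)$. ∎

### A.10 Proof of Theorem 4.4

The implication (iii) ⇒ (i) is immediate.

**(i) ⇒ (ii).** Suppose that (ii) fails. After relabeling the features, one of two cases occurs.

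⋄ *Case 1: $\mathcal I$ is not a matroid.* Augmentation then fails for some $I,J\in\mathcal I$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ (Schrijver, 2003, Theorem 39.1). That is, there is a set $C$, disjoint from $\{1,2,3\}$, such that

$$
I=C\cup\{1\}\in\mathcal I,\qquad J=C\cup\{2,3\}\in\mathcal I,\qquad C\cup\{1,2\},\ C\cup\{1,3\}\notin\mathcal I.
$$

Fix $0<\delta<\min_jM_j$. For $s\in(0,\delta)$, set

$$
(\alpha_1^s,\alpha_2^s,\alpha_3^s)=\big(\delta,\ s,\ \sqrt{\delta^2-s^2}\big).
$$

⋄ *Case 2: some circuit contains features $1$ and $2$ with $M_1<M_2$.* Let $C$ be the rest of the circuit, and put $I=C\cup\{1\}$ and $J=C\cup\{2\}$. For $s\in(M_1,M_2)$, set

$$
(\alpha^s_1,\alpha^s_2)=\Big(\frac{s^2+M_1^2}{2M_1},\ s\Big).
$$

Then $\alpha_1^s>M_1$ and $H_{M_1}(\alpha_1^s)=H_{M_2}(\alpha_2^s)=s^2/2$.

In both cases, set $\alpha^s_j=\Lambda$ on $C$ and zero on all remaining coordinates. Give feature $j$ the weight $H_{M_j}(\alpha^s_j)$. Choose $\Lambda>0$, independently of $s$, so large that each element of $C$ outweighs all elements outside $C$ combined. Every maximum-weight member of $\mathcal I$ then contains $C$. By the exclusions above, $I$ and $J$ both have maximum weight.

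Let $\bar\beta$ and $\beta^s$ have entries $\min\{\alpha_j^s,M_j\}$ on $I$ and $J$, respectively, and zero elsewhere. The vector $\bar\beta$ does not depend on $s$. By Lemma 2.1, both vectors attain $g^*(\alpha^s)$, so

$$
\alpha^s\in\partial g(\bar\beta)\cap\partial g(\beta^s).
$$

We have $\beta^s_2=s\in(0,M_2)$. Small changes to this coordinate stay in $\mathcal B$, where $g=\frac12\|\cdot\|_2^2$. Every subgradient at $\beta^s$ therefore has second coordinate $s$. Since $\alpha^t_2=t$, we get $\alpha^t\notin\partial g(\beta^s)$ for all $t\ne s$. By Lemma 4.5, statement (i) fails.

**(ii) ⇒ (iii).** A matroid is the direct sum of its connected components, and two distinct elements share a component exactly when they share a circuit. The box size is thus constant on each component. The function $g_{\mathcal N}$ is a sum over components, so it suffices to treat a common box $M$.

We use a disjunctive description (Balas, 1998), indexed by $l=0,\dots,k$:

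$$
\begin{gathered}
\theta_l\ge0,\qquad z^l\in\theta_l\mathcal Z,\qquad 0\le u^l\le z^l,\qquad \mathbf 1^\top u^l\le l\theta_l,\\
\sum_l\theta_l=1,\qquad z=\sum_lz^l,\qquad |\beta|\le M\sum_lu^l,\qquad w_i=M\sum_{l\ge i}\theta_l\quad(i\in[k]).
\end{gathered}
$$

The objective is $\frac12\|w\|_2^2$. The constraints imply $z\in\mathcal Z$, so nodes with $\mathcal I_{\mathcal N}=\emptyset$ are infeasible. At every other node, we check the hypotheses of Lemma 3.2(b).

Let $\beta\in\mathcal B_{\mathcal N}$ be supported in $Z\in\mathcal I_{\mathcal N}$. Let $w$ list its $k$ largest magnitudes in decreasing order, and put $w_0=M$ and $w_{k+1}=0$. Set

$$
\theta_l=(w_l-w_{l+1})/M,\qquad z^l=\theta_l\mathbf 1_Z,\qquad u^l=\theta_l\mathbf 1_{A_l},
$$

where $A_l$ indexes the $l$ largest magnitudes. Whenever $\theta_l>0$, we have $A_l\subseteq Z$. This point is therefore feasible at $\mathcal N$, and $\|w\|_2=\|\beta\|_2$.

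Conversely, take any point feasible at $\mathcal N$. Clearly $w\in[0,M]^k$. Since $\mathcal Z_{\mathcal N}$ is a face of $\mathcal Z$, we have $z^l\in\theta_l\mathcal Z_{\mathcal N}$ for every $l$. Hence $u^l(T)\le\theta_l\min\{l,r_{\mathcal N}(T)\}$, and

$$
\sum_{j\in T}|\beta_j|\le M\sum_l\theta_l\min\{l,r_{\mathcal N}(T)\}=W\big(r_{\mathcal N}(T)\big).
$$

This is (4), so the formulation is node-exact.

**Size.** The constraint $z^l\in\theta_l\mathcal Z$ is obtained by homogenizing an extended description of $\mathcal Z$. This is also correct at $\theta_l=0$, because $\mathcal Z$ is bounded. Each component polytope is a face of $\mathcal Z$, and $\operatorname{xc}(\mathcal Z)\ge p$. A component of rank $k'$ thus costs $O(k'\operatorname{xc}(\mathcal Z))$ inequalities, and the ranks sum to $k$.

For the lower bound, add the $p$ inequalities $\beta\ge0$ to any node-exact QP formulation. Its projection onto $\beta$ becomes $\operatorname{diag}(M_1,\dots,M_p)\,\mathcal Z$. The original size is therefore at least $\operatorname{xc}(\mathcal Z)-p$. ∎
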